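# A Near-Optimal Stochastic Second-Order Algorithm for Distributed Quasi-Self-Concordant Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the min-max error for minimizing a smooth quasi-self-concordant function with intermittent communication, given stochastic gradients and stochastic Hessian-vector products. Our upper bound improves each polynomial term in the FedSN guarantee of Bullins et al. (2021) and has no exponential terms. Our lower bound holds for all randomized algorithms. The rate has a threshold. Let $\alpha$ be the quasi-self-concordance parameter and $B$ the distance to a minimizer. With $R$ rounds of $K$ local queries, the rate loses a term of order $1/(KR^2)$ once $R$ exceeds about $(\alpha B/K)^{2/3}$. The main tool is an accelerated local solver that works on balls of radius about $K/\alpha$, although the Hessian is only guaranteed to be stable at radius $1/\alpha$.

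## 1 Introduction

In the intermittent communication model, $M$ machines minimize a convex function $F$ over $R$ rounds, and each machine makes $K$ sequential oracle calls per round. Woodworth et al. (2021) settled this problem, up to logarithms, for smooth objectives and stochastic gradients. The better of minibatch and single-machine accelerated SGD is optimal.

Bullins et al. (2021) showed that more is possible when $F$ is quasi-self-concordant and stochastic Hessian-vector products are available. Their main theorem bounds the error of their method, FedSN, by

$$HB^2\left(e^{-R/\tilde O(\alpha B)}+e^{-K/O(1)}\right)+\tilde O\left(\frac{\sigma B}{\sqrt{MK}}+\frac{HB^2}{KR}+\frac{\rho B^2}{\sqrt K R}\right).\tag{1}$$

Here $H$ is the smoothness constant, and $\sigma$ and $\rho$ are the noise levels of the two oracles. They left open what the limits of this oracle model are. We answer that question.

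**Table 1.** Guarantees with Hessian-vector products, without constants and logarithms.

| Method | Rate | Condition |
|---|---|---|
| FedSN | exponential terms $+\frac{HB^2}{KR}+\frac{\sigma B}{\sqrt{MK}}+\frac{\rho B^2}{\sqrt KR}$ | nontrivial for $R\gtrsim\alpha B$ |
| Theorem 5 | $\frac{HB^2}{KR^2}+\frac{\sigma B}{\sqrt{MKR}}+\frac{\rho B^2}{\sqrt KR^2}$ | any $\alpha$ |
| Theorem 5 | $\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}+\frac{\rho B^2}{\sqrt KR^2}$ | $R\gtrsim(\alpha B/K)^{2/3}$ |

### Quasi-self-concordance beyond the Newton step

A quadratic model of an $\alpha$-quasi-self-concordant function is reliable within distance $1/\alpha$. FedSN minimizes such models, which explains the scale $\alpha B$ in (1). Ball acceleration (Carmon et al., 2020b) reduces the number of models to about $(\alpha B)^{2/3}$.

To go further, we do not freeze the Hessian during a round. A machine starts from an accurate shared gradient and updates it by integrating Hessian-vector products. The integration error on a segment is bounded by the Bregman divergence between its endpoints. We design an accelerated method whose analysis has these divergences to spare at every dyadic time scale, so they absorb the errors.

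### Our results

For $\chi\in\{0,1\}$, define

$$\mathcal E_\chi=\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}+\min\left\{\frac{HB^2}{R^2},\ \frac{\sigma B}{\sqrt{KR}},\ \frac{\alpha\sigma B^2}{\sqrt KR^2},\ \frac{\rho B^2}{\sqrt KR^2}+\chi\frac{HB^2}{KR^2}\right\}.\tag{2}$$

Suppose $R\gtrsim\log^2(KR)$. Theorems 5 and 6 show that the dimension-free min-max error is $\min\{HB^2,\mathcal E_\chi\}$, where

$$\chi=0\ \text{ if }\ \alpha B\lesssim KR^{3/2},\qquad \chi=1\ \text{ if }\ \alpha B\gtrsim KR^{3/2}.$$

Both the rate and the location of the threshold are determined up to logarithmic factors.

### Comparison with previous methods

The closest work is Bullins et al. (2021), whose assumptions we keep. Their formal theorem also requires polylogarithmically many rounds.

Agafonov et al. (2026) obtain the optimal sequential rate for stochastic second-order methods with a Lipschitz Hessian. They use full Hessian estimates that are accurate in spectral norm, and exact subproblem solutions. Our model supplies neither. Even with both granted, $R$ steps of their method leave a term $\alpha HB^3/R^{7/2}$ on our class. Novoselov et al. (2026) obtain a $1/(KR^2)$ communication term for convex objectives in a different model, with interpolation and sample reuse. Stochastic ball acceleration for Lipschitz objectives appears in Asi et al. (2021) and Jambulapati et al. (2024).

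We borrow several ideas.

- The outer loop is Monteiro–Svaiter (2013) acceleration with the damping of Carmon et al. (2022). Agafonov et al. (2026) also combine this damping with a fresh stochastic gradient.
- Our shrinking balls are contracted domains, as in Doikov and Nesterov (2020). They play the role of the recursive regularization of Allen-Zhu (2018).
- Tracking gradients with Hessian-vector products follows Arjevani et al. (2020). Bounding the Euclidean error by a Hessian norm follows Doikov (2023).
- The local solver extends anytime online-to-batch conversion with optimistic steps (Cutkosky, 2019; Rakhlin and Sridharan, 2013). Karmarkar et al. (2026) use a related dyadic multi-point device for matrix games.
- The lower bound builds on the chain of Woodworth et al. (2021), the rarely informative oracle of Arjevani et al. (2019), and the soft projection of Carmon et al. (2020a).

The main new components are the dyadic solver of Theorem 3 and the chain with hidden narrow links in Theorem 6. Together they locate the threshold.

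## 2 Preliminaries

Norms are Euclidean. We write $\mathbb B(u,r)$ for a closed ball and $\Pi$ for projection. The letters $c,C$ denote positive universal constants that may change from line to line.

**Assumption 1.** $F:\mathbb R^d\to\mathbb R$ is convex and $H$-smooth, and has a minimizer $x^*$ with $\|x^*\|\le B$. A query $x$ returns $g(x)$, with $\mathbb Eg(x)=\nabla F(x)$ and $\mathbb E\|g(x)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 2.** Assumption 1 holds, along with the following.

(a) $F$ is three times differentiable, and $|\nabla^3F(x)[v,u,u]|\le\alpha\|v\|\nabla^2F(x)[u,u]$ for all $x,u,v$, where $\alpha>0$.

(b) A query $(x,v)$ returns $h(x,v)$, with $\mathbb Eh(x,v)=\nabla^2F(x)v$ and $\mathbb E\|h(x,v)-\nabla^2F(x)v\|^2\le\rho^2\|v\|^2$.

Each call goes to one of the two oracles and uses fresh randomness. A query may depend on the parameters, a random seed, all earlier rounds, and the same machine's earlier replies in the current round.

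A *minibatch gradient* averages $MK$ stochastic gradients at one point. It takes one round and has variance at most $s^2$, where $s=\sigma/\sqrt{MK}$. We set $F^*=F(x^*)$ and

$$V(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle,\qquad \mathrm{gap}_{\mathcal C}(x)=F(x)-\min_{\mathcal C}F.$$

We use two standard inequalities. The first follows from smoothness and convexity, and the second from quasi-self-concordance (Bach, 2010):

$$\|\nabla F(x)-\nabla F(y)\|^2\le2HV(x,y),\qquad\nabla^2F(y)\preceq e^{\alpha\|y-x\|}\nabla^2F(x).\tag{3}$$

**Lemma 1** (Lan, 2012, Corollary 1). *Consider a convex $H$-smooth function on a compact convex set of diameter $D$. Using $k$ unbiased gradients of variance at most $\sigma^2$, AC-SA returns a feasible point with expected error at most $C(HD^2/k^2+\sigma D/\sqrt k)$.*

## 3 Main results

The method has an outer acceleration loop, a routine that finds nearly stationary points in a ball, and a local solver. For the upper bounds, assume $K\ge2$ and set

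$$L=\lceil2\log_2(KR)\rceil,\qquad T=\left\lfloor\frac R{(L+4)(4L+3)}\right\rfloor,\qquad r=\frac B{T^{3/2}}.$$

We assume $T\ge1$. The local solver will determine a parameter $\gamma\ge s+Hr/K^2$. Since $T\le R$, any such $\gamma$ satisfies

$$2^L\gamma\ge HB\sqrt T.\tag{4}$$

> **Algorithm 1** (Ball-Acceleration)
>
> Set $x_0=z_0=0$, $A_0=1/H$ and $\bar A=B\sqrt T/\gamma$. For $t=0,1,\dots$:
>
> 1. If $A_t\ge\bar A$, or if $4T$ steps have been damped, return $x_t$.
> 2. Set $u_t=(1-1/T)x_t+z_t/T$ and $p_t=\text{Shrink}(u_t)$.
> 3. Draw independent minibatch gradients $g_t',g_t''$ at $p_t$.
> 4. Set $a_t=\min\{A_t/T,\ Tr/(2\|g_t'\|)\}$ and $A_{t+1}=A_t+a_t$. The step is *damped* if $a_t<A_t/T$.
> 5. Set $x_{t+1}=x_t+\frac{Ta_t}{A_{t+1}}(p_t-x_t)$ and $z_{t+1}=\Pi_{\mathbb B(0,B)}(z_t-a_tg_t'')$.

The first theorem, proved in Appendix A, states what the outer loop needs.

**Theorem 1.** *Let Assumption 1 hold. Suppose that whenever $\|u\|\le2B$, Shrink$(u)$ uses at most $4L+1$ rounds and returns $p\in\mathbb B(u,r)$ with*

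$$\mathbb E\big[\langle\nabla F(p),p-u\rangle+r\|\nabla F(p)\|\big]\le10L\gamma r.\tag{5}$$

*Then Algorithm 1 uses at most $R$ rounds and has expected error at most $CL^2\gamma B/\sqrt T$.*

Condition (5) concerns the gradient at $p$, but it can be obtained from a solver that only controls function values.

**Definition 1.** A *$\gamma$-solver* takes a ball $\mathcal C$ of diameter $D\le2r$ and a point $x\in\mathcal C$. Within two rounds it returns $x^+\in\mathcal C$ with
$$\mathbb E\,\mathrm{gap}_{\mathcal C}(x^+)\le\tfrac14\mathrm{gap}_{\mathcal C}(x)+\gamma D.$$

> **Algorithm 2** (Shrink$(u)$)
>
> 1. Starting at $u$, apply the solver $L$ times in succession on $\mathcal C_0=\mathbb B(u,r)$. Call the result $y_0$.
> 2. For $i=1,\dots,L$, set $\mathcal C_i=\frac12(y_{i-1}+\mathcal C_{i-1})$, and let $y_i$ be the solver's output on $(\mathcal C_i,y_{i-1})$.
> 3. Draw a minibatch gradient $\hat g$ at $y_L$. Return $p\in\arg\min_{q\in\mathcal C_L}\langle\hat g,q\rangle$.

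**Theorem 2.** *Under Assumption 1, Algorithm 2 with a $\gamma$-solver meets the hypothesis of Theorem 1.*

The proof is in Appendix B. We now construct the main solver. Let $J$ be the largest integer with $J^22^J\le K$, and put

$$n=2^{J-1},\qquad w=\frac n{4J},\qquad\eta=\frac w{2H}.$$

For $k\ge1$, let $\ell_k$ be the largest power of two dividing $k$, and let $P_k=\{k-\ell:\ell=1,2,4,\dots,\ell_k\}$.

We estimate $\nabla F(y)-\nabla F(p)$ by random quadrature on a geometric grid. Given an integer $\ell\ge1$, let $t_i=(1+1/\ell)^{-i}$ and $I_i=[t_i,t_{i-1}]$. Draw independent uniform points $\tau_i\in I_i$, and define

$$\text{Integrate}(p,y,\ell)=\sum_{i=1}^{2J\ell}|I_i|\;h\big(p+\tau_i(y-p),\,y-p\big).$$

> **Algorithm 3** (Dyadic-Solver$(\mathcal C,x)$)
>
> In the first round, draw a minibatch gradient $v_0$ at $x$. Set $y_0=\tilde z_0=x$.
>
> In the second round, one machine does the following for $k=1,\dots,n$:
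>
> 1. $z_k=\Pi_{\mathcal C}(\tilde z_{k-1}-\eta v_{k-1})$.
> 2. $y_k=\big(z_k+w\sum_{i\in P_k}y_i\big)/(1+w|P_k|)$.
> 3. $v_k=v_{k-\ell_k}+\text{Integrate}(y_{k-\ell_k},y_k,\ell_k)$.
> 4. $\tilde z_k=\Pi_{\mathcal C}(\tilde z_{k-1}-\eta v_k)$.
>
> Return $x^+=\frac1n\sum_{k=1}^ny_k$.

**Theorem 3.** *Under Assumption 2, on any ball $\mathcal C\ni x$ of diameter $D$, Algorithm 3 uses at most $K$ Hessian-vector products and satisfies*

$$\mathbb E\,\mathrm{gap}_{\mathcal C}(x^+)\le\tfrac14\mathrm{gap}_{\mathcal C}(x)+6sD+D^2\left(\frac{5JH}{n^2}+\frac{6J\rho}{\sqrt n}+\frac{18J^2H}n\,\mathbf 1\{24J\alpha D>n\}\right).$$

Since $n=\tilde\Theta(K)$, the solver is fully accelerated up to diameter $\tilde\Theta(K/\alpha)$. When Hessian-vector products are too noisy, we use a second solver, which queries gradients on a magnified copy of the ball.

**Theorem 4.** *Under Assumptions 1 and 2(a), there is a two-round procedure using only stochastic gradients that, on any ball $\mathcal C\ni x$ of diameter $D$, returns $x^+\in\mathcal C$ with*

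$$\mathbb E\,\mathrm{gap}_{\mathcal C}(x^+)\le\tfrac14\mathrm{gap}_{\mathcal C}(x)+sD+C\left(\frac{HD^2}{K^2}+\frac{\sigma D\min\{1,\alpha D\}}{\sqrt K}\right).$$

Appendices C and D prove these two theorems. Appendix E combines the layers into our main upper bound.

**Theorem 5.** *Let Assumption 2 hold, with $K\ge2$ and $R\ge(L+4)(4L+3)$. In every dimension, there is an intermittent communication algorithm with*

$$\mathbb EF(\hat x)-F^*\le CL^{11}\min\{HB^2,\mathcal E_1\}.$$

*If $\alpha B\le cKR^{3/2}/L^6$, then $\mathcal E_1$ can be replaced by $\mathcal E_0$.*

### Comparison with lower bounds and first-order methods

The following matching bound is proved in Appendix F.

**Theorem 6.** *Fix $H,B,\sigma,\rho,\alpha>0$ and integers $M,K,R\ge1$, and let $d$ be sufficiently large. For every randomized intermittent communication algorithm, some instance satisfying Assumption 2 has*

$$\mathbb EF(\hat x)-F^*\ge\frac c{\log^2(2M)}\min\{HB^2,\mathcal E_0\}.$$

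*If $\alpha B\ge CKR^{3/2}\log^{5/2}(2MKR)$, then $\mathcal E_0$ can be replaced by $\mathcal E_1$.*

For example, take $H=B=\sigma=1$, $\rho=K^{-3/2}$, $M=K^3R^3$ and $\alpha\ge1$, and ignore logarithms. The min-max error is $1/(K^2R^2)$ for $\alpha\lesssim KR^{3/2}$, and $1/(KR^2)$ above that threshold. The FedSN bound is at least $1/(KR)$, and no first-order method can guarantee less than $1/(\sqrt KR^2)$.

Letting $\rho\to\infty$ gives the min-max rate for first-order methods, because Theorem 4 uses no Hessian-vector products. This rate equals the quasi-self-concordant lower bound of Woodworth et al. (2021), as quoted by Bullins et al. (2021), who knew of no method attaining it. In their example, with $H=B=\sigma=\alpha=1$ and $M$ large, it is $K^{-1/2}R^{-2}$. FedAc (Yuan and Ma, 2020) gives $K^{-1/3}R^{-4/3}$ there. Formula (2) also shows that Hessian-vector products give at most a logarithmic worst-case gain when $\rho\ge\alpha\sigma$.

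## 4 Future work

We have not optimized the logarithmic factors. We leave open the rate for $R\ll\log^2(KR)$ and inside the logarithmic window around the threshold. Our algorithm needs the problem parameters, and we have not tested it empirically. The hard oracle in Theorem 6 is not linear in $v$, which Assumption 2 permits. Oracles arising from the Hessians of convex sample losses may allow faster rates.

## A Proof of Theorem 1

Auxiliary notation is local to each appendix.

**Rounds and iterates.** After $TL$ undamped steps, $A_t\ge2^L/H\ge\bar A$ by (4). The total number $N$ of steps is therefore at most $T(L+4)$. Each step takes at most $4L+3$ rounds, so at most $R$ rounds are used.

Let $\theta_t=Ta_t/A_{t+1}\in[0,1]$. If $\|x_t\|\le2B$, then $\|u_t\|\le2B-B/T$. Since $r\le B/T$, also $\|p_t\|\le2B$ and $\|x_{t+1}\|\le2B$. By induction, (5) applies at every step.

**One step.** Put $g_t=\nabla F(p_t)$, $\Delta_t=F(x_t)-F^*$, and $\delta_t=\langle g_t,p_t-u_t\rangle+r\|g_t\|\ge0$. Convexity gives

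$$F(p_t)-F^*\le(1-1/T)\Delta_t+\langle g_t,p_t-u_t\rangle+\tfrac1T\langle g_t,z_t-x^*\rangle$$

and $\Delta_{t+1}\le(1-\theta_t)\Delta_t+\theta_t(F(p_t)-F^*)$. Hence

$$A_{t+1}\Delta_{t+1}\le A_t\Delta_t+Ta_t(\delta_t-r\|g_t\|)+a_t\langle g_t,z_t-x^*\rangle.$$

Projection is nonexpansive, so

$$\tfrac12\|z_{t+1}-x^*\|^2\le\tfrac12\|z_t-x^*\|^2-a_t\langle g_t'',z_t-x^*\rangle+a_t^2\|g_t'\|^2+a_t^2\|g_t''-g_t'\|^2.$$

Let $\Phi_t=A_t\Delta_t+\frac12\|z_t-x^*\|^2$, so that $\Phi_0\le B^2$. Add the last two inequalities and use $a_t\|g_t'\|\le Tr/2$, $a_t\le A_t/T$ and $A_t/T^2\le\bar A/T^2=r/\gamma$. This gives

$$\Phi_{t+1}-\Phi_t\le-\tfrac12Tr\,a_t\|g_t'\|+A_t(E_t+m_t),\tag{6}$$

where

$$E_t=\delta_t+r\|g_t'-g_t\|+\frac r\gamma\|g_t''-g_t'\|^2\ge0,\qquad m_t=\frac{a_t}{A_t}\langle g_t-g_t'',z_t-x^*\rangle.$$

**Summation.** In a damped step, the first term on the right of (6) equals $-B^2/(4T)$. At termination, either $4T$ such terms cancel $\Phi_0$, or $A_N\ge\bar A$. In both cases,

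$$\Delta_N\le\frac{B^2}{\bar A}+\sum_{t<N}E_t+\sum_{t<N}\frac{A_t}{A_N}m_t.$$

The first term is $\gamma B/\sqrt T=T\gamma r$. Each $E_t$ has conditional mean at most $(10L+3)\gamma r$, so the second term has mean at most $(L+4)(10L+3)T\gamma r$.

The weights $A_t/A_N$ are increasing and lie in $[0,1]$. Summation by parts bounds the third term by $2\max_{k\le N}|\sum_{t<k}m_t|$. Since $a_t$ does not depend on $g_t''$, the $m_t$ are martingale differences. Their conditional variances are at most $(2Bs/T)^2$. Doob's $L^2$ inequality bounds the mean of the third term by $8\sqrt{L+4}\,sB/\sqrt T$. As $s\le\gamma$, the theorem follows. ∎

## B Proof of Theorem 2

There are $2L$ solver calls and one minibatch, for a total of $4L+1$ rounds. The set $\mathcal C_i$ is a ball of diameter $D_i=2r2^{-i}$, and $y_{i-1}\in\mathcal C_i\subseteq\mathcal C_{i-1}$. Write $\epsilon_i=\mathrm{gap}_{\mathcal C_i}(y_i)$.

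By (4), the gap at $u$ is at most $r\|\nabla F(u)\|\le3HBr\le3\cdot2^L\gamma r$. Since $L\ge2$,

$$\mathbb E\epsilon_0\le3\cdot2^{-L}\gamma r+\tfrac83\gamma r\le4\gamma r.$$

Passing to a subset does not increase a gap. Thus $\mathbb E\epsilon_i\le\frac14\mathbb E\epsilon_{i-1}+\gamma D_i$, and induction gives $\mathbb E\epsilon_i\le4\gamma r2^{-i}$.

Let $G_i=\max_{q\in\mathcal C_i}\langle\nabla F(p),p-q\rangle$. The quantity inside the expectation in (5) is $G_0$. By the definition of $\mathcal C_i$, convexity, and $p\in\mathcal C_{i-1}$,

$$2G_i=G_{i-1}+\langle\nabla F(p),p-y_{i-1}\rangle\ge G_{i-1}+F(p)-F(y_{i-1})\ge G_{i-1}-\epsilon_{i-1}.$$

Therefore $G_0\le2^LG_L+\sum_{i<L}2^i\epsilon_i$. The choice of $p$ gives $G_L\le D_L\|\nabla F(p)-\hat g\|$. By (4),

$$2^L\,\mathbb EG_L\le2r(HD_L+s)\le6\gamma r.$$

Hence $\mathbb EG_0\le(4L+6)\gamma r\le10L\gamma r$. ∎

## C Proof of Theorem 3

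For each of the $J$ powers of two $\ell\le n$, at most $n/\ell$ indices have $\ell_k=\ell$. Thus $\sum_{k=1}^n\ell_k\le nJ$, and the algorithm uses at most $2nJ^2\le K$ products. All of $y_k,z_k,\tilde z_k$ lie in $\mathcal C$.

**Lemma 2.** *Let $\Delta=y-p$ and $\xi=\mathrm{Integrate}(p,y,\ell)-(\nabla F(y)-\nabla F(p))$. Then*

$$\mathbb E\|\xi\|\le\frac{H\|\Delta\|}{4n^2}+\frac{\rho\|\Delta\|}{\sqrt\ell}+\min\left\{\frac{\alpha V(p,y)}\ell,\ \sqrt{\frac{HV(p,y)}\ell}\right\}.$$

*Proof.* Let $\phi(t)=\nabla^2F(p+t\Delta)\Delta$ and $f(t)=\langle\phi(t),\Delta\rangle\ge0$. Then

$$\nabla F(y)-\nabla F(p)=\int_0^1\phi(t)\,dt,\qquad V(p,y)=\int_0^1tf(t)\,dt.$$

Smoothness gives $\|\phi\|^2\le Hf$. Assumption 2(a) and the symmetry of $\nabla^3F$ give $\|\phi'\|\le\alpha f$.

The error $\xi$ has three parts. The omitted interval $[0,t_{2J\ell}]$ has length at most $4^{-J}=1/(4n^2)$, which gives the first term. The oracle noise has second moment at most $\rho^2\|\Delta\|^2\sum_i|I_i|^2\le\rho^2\|\Delta\|^2/\ell$, which gives the second.

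The remaining part is $\sum_iX_i$, where $X_i=\int_{I_i}(\phi(\tau_i)-\phi(t))\,dt$. The $X_i$ are independent and centered, and

$$\|X_i\|\le\alpha|I_i|\int_{I_i}f,\qquad\mathbb E\|X_i\|^2\le H|I_i|\int_{I_i}f.$$

For $t\in I_i$ we have $|I_i|=t_i/\ell\le t/\ell$. Hence $\sum_i|I_i|\int_{I_i}f\le V(p,y)/\ell$, and both bounds in the minimum follow. ∎

**Lemma 3.** *Let $\Phi$ be convex and differentiable, with Bregman divergence $V_\Phi$, and let $q$ minimize $\Phi$ over $\mathcal C$. Every run of Algorithm 3 satisfies*

$$\sum_{k=1}^n(\Phi(y_k)-\Phi(q))+w\sum_{k=1}^n\sum_{i\in P_k}V_\Phi(y_i,y_k)\le\frac n4(\Phi(x)-\Phi(q))+\sum_{k=1}^n\langle\nabla\Phi(y_k),z_k-q\rangle.$$

*Proof.* Step 2 says that $(y_k-q)+w\sum_{i\in P_k}(y_k-y_i)=z_k-q$. Take the inner product with $\nabla\Phi(y_k)$. The first term is at least $\Phi(y_k)-\Phi(q)$, and

$$\langle\nabla\Phi(y_k),y_k-y_i\rangle=\Phi(y_k)-\Phi(y_i)+V_\Phi(y_i,y_k).$$

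The pairs $(i,k)$ with $i\in P_k$ form $J$ paths $0\to\ell\to2\ell\to\dots\to n$, one for each power of two $\ell\le n$. On summing over $k$, the differences $\Phi(y_k)-\Phi(y_i)$ telescope to $J(\Phi(y_n)-\Phi(x))\ge J(\Phi(q)-\Phi(x))$. Finally, $wJ=n/4$. ∎

We apply Lemma 3 twice. First take $\Phi=\frac12\|\cdot-x\|^2$ and $q=x$. Using $\langle a,b\rangle-\frac12\|a\|^2\le\frac12\|b\|^2$, we get

$$\sum_{k=1}^n\|y_k-y_{k-\ell_k}\|^2\le nD^2/w=4JD^2.\tag{7}$$

Next take $\Phi=F$, with $q$ its minimizer over $\mathcal C$. Put $g_k=\nabla F(y_k)$ and $W=\sum_k\sum_{i\in P_k}V(y_i,y_k)$. Jensen's inequality gives

$$n\,\mathrm{gap}_{\mathcal C}(x^+)+wW\le\frac n4\mathrm{gap}_{\mathcal C}(x)+\sum_{k=1}^n\langle g_k,z_k-q\rangle.\tag{8}$$

**The inner products.** If $z^+=\Pi_{\mathcal C}(z-\eta v)$ and $u\in\mathcal C$, then
$$2\eta\langle v,z^+-u\rangle\le\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2.$$
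Apply this to step 4 with $u=q$, and to step 1 with $u=\tilde z_k$. Adding the results gives

$$\langle v_k,z_k-q\rangle\le\frac{\|\tilde z_{k-1}-q\|^2-\|\tilde z_k-q\|^2-\|z_k-\tilde z_k\|^2}{2\eta}+\langle v_k-v_{k-1},z_k-\tilde z_k\rangle.$$

Write $v_k=g_k+e_k$. Use Young's inequality for the term containing $g_k-g_{k-1}$, and the diameter bound for the terms containing $e_k$ or $e_{k-1}$. Summing and using (3), we obtain

$$\begin{aligned}\sum_{k=1}^n\langle g_k,z_k-q\rangle&\le\frac{D^2}{2\eta}+\frac\eta2\sum_{k=1}^n\|g_k-g_{k-1}\|^2+3D\sum_{k=0}^n\|e_k\|\\&\le\frac{4JHD^2}n+\frac w2W+3D\sum_{k=0}^n\|e_k\|.\end{aligned}\tag{9}$$

**The gradient errors.** Let $\xi_k$ be the integration error at step $k$, so that $e_k=e_{k-\ell_k}+\xi_k$. The map $k\mapsto k-\ell_k$ clears the lowest nonzero binary digit. Hence $\xi_i$ occurs in $e_k$ only if $i\le k<i+\ell_i$, and

$$\sum_{k=0}^n\|e_k\|\le2n\|e_0\|+\sum_{k=1}^n\ell_k\|\xi_k\|.$$

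Let $V_k=V(y_{k-\ell_k},y_k)$, so that $\sum_kV_k\le W$. Apply Lemma 2 conditionally at each step. For the noise term, use Cauchy–Schwarz with (7) and $\sum_k\ell_k\le nJ$. The result is

$$3D\,\mathbb E\sum_{k=0}^n\|e_k\|\le6nsD+\frac{JHD^2}n+6J\sqrt n\,\rho D^2+\mathbb E\sum_{k=1}^n3D\min\{\alpha V_k,\sqrt{H\ell_kV_k}\}.$$

If $24J\alpha D\le n$, then $3D\alpha\le w/2$, so the last sum is at most $wW/2$. In any case,
$$3D\sqrt{H\ell_kV_k}\le\frac w2V_k+\frac{9HD^2\ell_k}{2w},$$
so that sum is at most $wW/2+18J^2HD^2$.

Substitute these bounds into (9) and then into (8). The terms containing $W$ cancel, and dividing by $n$ proves the theorem. ∎

## D Proof of Theorem 4

If $8\alpha D\ge1$, run AC-SA on $\mathcal C$ and apply Lemma 1.

Otherwise let $\omega=1/(8\alpha D)>1$ and $\kappa=e^{1/8}$. For $0<t\le\omega$, define

$$Q_t(u)=t^{-2}V(x+tu,x)=\int_0^1(1-\tau)\nabla^2F(x+\tau tu)[u,u]\,d\tau.$$

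By (3), $Q_t(u)\le\kappa Q_{t'}(u)$ whenever $\|u\|\le D$ and $t,t'\in(0,\omega]$. On $\mathcal C-x$, consider
$$\Psi(u)=\langle\nabla F(x),u\rangle+\kappa Q_\omega(u).$$
Since $Q_1\le\kappa Q_\omega$, we have $F(x+u)-F(x)\le\Psi(u)$.

Let $x+u^*$ minimize $F$ over $\mathcal C$, and put $t=\kappa^{-2}\ge3/4$. Since $Q_\omega(tu^*)=t^2Q_{t\omega}(u^*)$,

$$\Psi(tu^*)\le t\langle\nabla F(x),u^*\rangle+\kappa^2t^2Q_1(u^*)=-t\,\mathrm{gap}_{\mathcal C}(x).$$

Thus every $u\in\mathcal C-x$ satisfies

$$\mathrm{gap}_{\mathcal C}(x+u)\le\tfrac14\mathrm{gap}_{\mathcal C}(x)+\Psi(u)-\min_{\mathcal C-x}\Psi.\tag{10}$$

The function $\Psi$ is convex and $\kappa H$-smooth, with
$$\nabla\Psi(u)=(1-\kappa/\omega)\nabla F(x)+(\kappa/\omega)\nabla F(x+\omega u).$$
In the first round, replace $\nabla F(x)$ in this formula by a minibatch gradient. This adds a linear function to $\Psi$. Because $|1-\kappa/\omega|\le1$, its oscillation over $\mathcal C-x$ has mean at most $sD$.

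In the second round, one machine runs $K$ steps of AC-SA on the perturbed function. Each step uses one call $g(x+\omega u)$, and the resulting gradient has variance at most $(\kappa\sigma/\omega)^2=(8\kappa\alpha D\sigma)^2$. Return $x$ plus the output of AC-SA. Lemma 1 and (10) give the claim. ∎

## E Proof of Theorem 5

In Theorems 3 and 4, the additive error divided by $D$ is nondecreasing in $D$. Its value at $D=2r$ therefore serves as $\gamma$. Taking $C\ge1$ in Theorem 4, both values are at least $s+Hr/K^2$.

We have $T\ge cR/L^2$ and $J\le L$. The maximality of $J$ gives $n\ge K/(4(J+1)^2)\ge cK/L^2$. Also $rB/\sqrt T=B^2/T^2$.

With Algorithm 3 as the solver, Theorems 1 and 2 bound the error by

$$C\left(\frac{L^3\sigma B}{\sqrt{MKR}}+\frac{L^{11}HB^2}{K^2R^2}+\frac{L^8\rho B^2}{\sqrt KR^2}+\frac{L^{10}HB^2}{KR^2}\,\mathbf 1\{48J\alpha B>nT^{3/2}\}\right).$$

The indicator vanishes when $\alpha B\le cKR^{3/2}/L^6$. With the solver of Theorem 4, the bound is

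$$CL^6\left(\frac{\sigma B}{\sqrt{MKR}}+\frac{HB^2}{K^2R^2}+\min\left\{\frac{\sigma B}{\sqrt{KR}},\frac{\alpha\sigma B^2}{\sqrt KR^2}\right\}\right).$$

Minibatch AC-SA on $\mathbb B(0,B)$ has error at most $C(HB^2/R^2+\sigma B/\sqrt{MKR})$. The point $0$ has error at most $HB^2/2$. Run whichever of these four methods has the smallest bound. ∎

## F Proof of Theorem 6

### F.1 The objective

Let $N$ be even and $\zeta=B/(15N^{3/2})$. Take $0<\lambda\le H/6$, $0<G\le\lambda\zeta$ and $w>0$, and put $\mu=6NG\zeta/B^2\le\lambda$. We use smooth *links* $\psi_1,\dots,\psi_N:\mathbb R\to\mathbb R$ such that

$$\begin{gathered}\psi_i(0)=\psi_i'(0)=0,\qquad0\le\psi_i''\le\lambda,\qquad|\psi_i'|\le\lambda w,\\|\psi_i'''|\le\tfrac\alpha2(\psi_i''+\mu/4),\qquad\psi_i(\zeta)\le G\zeta/2,\qquad\psi_i'(3\zeta)\ge G.\end{gathered}\tag{11}$$

**Wide links.** Set $w=\max\{3\zeta,4/\alpha\}$, $G=\lambda\zeta$ and $\psi_i(t)=\lambda w^2\log\cosh(t/w)$. Conditions (11) follow from $|\psi_i'''|\le2\psi_i''/w$, from $\log\cosh t\le t^2/2$, and from $\tanh t\ge t/3$ on $[0,1]$.

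**Narrow links.** Set $w=\zeta/(4K)$ and $G=\lambda w/4$. Divide $[\zeta,2\zeta)$ into $4K$ cells of width $w$. Independently for each $i$, pick a uniformly random cell $[b_i,b_i+w)$.

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that is supported in $[1/8,7/8]$, equals $1$ on $[3/8,5/8]$, and has $|\vartheta'|\le8$. Define $\psi_i$ by $\psi_i(0)=\psi_i'(0)=0$ and

$$\psi_i''(t)=\lambda\,\vartheta\big((t-b_i)/w\big)^m,\qquad m=\lceil\log_2(4\lambda/\mu)\rceil=\lceil\log_2(2400KN^2)\rceil.$$

Then $\psi_i(\zeta)=0$, and $\psi_i''$ has total mass between $\lambda w/4$ and $\lambda w$. Since $\vartheta^{m-1}\le2(\vartheta^m+2^{-m})$, we have $|\psi_i'''|\le(16m/w)(\psi_i''+\mu/4)$. So (11) holds provided that

$$\alpha B\ge1920\,mKN^{3/2}.\tag{12}$$

**Embedding.** Draw a uniformly random orthonormal family $u_1,\dots,u_N\in\mathbb R^d$. Set $u_i=0$ for $i>N$, and $c_i=u_i-u_{i+1}$. Let

$$\pi(x)=\frac x{\sqrt{1+\|x\|^2/\Lambda^2}},\qquad t_i(x)=\langle c_i,\pi(x)\rangle,$$

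$$F(x)=\frac\mu2\|x\|^2-G\langle u_1,\pi(x)\rangle+\sum_{i=1}^N\psi_i(t_i(x)).$$

We have $\|\pi\|\le\Lambda$, and the Jacobian $\pi'$ is symmetric with norm at most $1$. By scaling, the second and third derivatives of $\pi$ have norms at most $C/\Lambda$ and $C/\Lambda^2$ in every dimension.

Below, $o(1)$ refers to $\Lambda\to\infty$, uniformly in $d$, the query and the random choices. We first fix $\Lambda$ large, and then take $d$ large.

**Lemma 4.** *For large $\Lambda$, $F$ is convex, $H$-smooth and $\alpha$-quasi-self-concordant, and $\|x^*\|\le B$. If $|\langle u_i,\pi(x)\rangle|\le1/\Lambda$ for all $i>N/2$, then $F(x)-F^*\ge NG\zeta/10$.*

*Proof.* Let $Q(u)=\mu\|u\|^2+\sum_i\psi_i''(t_i)\langle c_i,\pi'u\rangle^2$. Since $\sum_i\langle c_i,y\rangle^2\le4\|y\|^2$, we have $\mu\|u\|^2\le Q(u)\le5\lambda\|u\|^2$. The chain rule, (11) and $\|c_i\|\le\sqrt2$ give

$$\nabla^2F[u,u]=Q(u)+o(1)\|u\|^2,\qquad|\nabla^3F[v,u,u]|\le\frac\alpha{\sqrt2}\|v\|Q(u)+o(1)\|v\|\|u\|^2.$$

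These prove the first three properties.

Put $\phi_i(t)=\psi_i(t)-Gt$, so that $F(x)=\frac\mu2\|x\|^2+\sum_i\phi_i(t_i(x))$. By (11), $\phi_i$ has a minimizer $t_i^*\in[0,3\zeta]$, with value $\phi_i^*\in[-3G\zeta,-G\zeta/2]$. From $F(x^*)\le F(0)=0$ we get $\frac\mu2\|x^*\|^2\le3NG\zeta$, that is, $\|x^*\|\le B$.

The point $x^\circ=\sum_i(\sum_{j\ge i}t_j^*)u_i$ has norm at most $B/5$, and $t_i(x^\circ)=t_i^*+o(1)$. Therefore
$$F^*\le\sum_i\phi_i^*+NG\zeta/8+o(1).$$
For $x$ as in the statement, $\phi_i(t_i(x))\ge-2G/\Lambda$ for all $i>N/2$. Hence $F(x)\ge\sum_i\phi_i^*+NG\zeta/4-o(1)$. Subtracting proves the last claim. ∎

### F.2 The oracles

Define the *index* $j$ of a query $(x,v)$ as the largest $i$ for which

$$|\langle u_i,\pi(x)\rangle|>1/\Lambda\quad\text{or}\quad|\langle u_i,\pi'(x)v\rangle|>\|v\|/\Lambda.$$

Set $j=1$ if there is no such $i$. For a gradient query, use $v=0$ in this definition. Split the exact answer into $a_0+a_1+a_2$ as follows.

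- $a_0$ is the contribution of the first two terms of $F$ and of links $1,\dots,j-1$.
- $a_1$ is $\psi_j'(t_j)\pi'c_j$ for a gradient, and $\psi_j''(t_j)\langle c_j,\pi'v\rangle\pi'c_j$ for a Hessian-vector product.
- $a_2$ is the remainder.

For gradients, $\|a_1\|\le\sqrt2\lambda w$. Also $\|a_2\|=o(1)$, because $|\psi_i'(t_i)|\le2\lambda/\Lambda$ for $i>j$. For products, $\|a_1\|\le2\lambda\|v\|$. Also $\|a_2\|=o(1)\|v\|$, because each of its terms contains either $\pi''$ or a factor $\langle c_i,\pi'v\rangle$ with $i>j$.

Let $p'=1/(8MKR)$. The oracle draws independent coins $\xi\sim\mathrm{Ber}(p)$ and $\xi'\sim\mathrm{Ber}(p')$, and returns

$$a_0+\frac\xi pa_1+\frac{\xi'}{p'}a_2.$$

There is one exception: for Hessian-vector products with narrow links, $a_1$ has coefficient $1$. All replies are unbiased.

With $N_0=4R\lceil\log_2M+4\rceil$, we use three settings.

| Setting | Links | $p$ | $N$ | $\lambda$ |
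|---|---|---|---|---|
| I | wide | $1$ | $6KR$ | $H/6$ |
| II | wide | $1/(4K)$ | $N_0$ | $\min\{H/6,\ \sigma/(4w\sqrt K),\ \rho/(5\sqrt K)\}$ |
| III | narrow | $1/(4K)$ | $N_0$ | $\min\{H/6,\ \sigma/(4w\sqrt K)\}$ |

Where it is used, the coin $\xi$ contributes variance $(1/p-1)\|a_1\|^2$. In every setting, the gradient variance is thus at most $\sigma^2/2+o(1)$. The product variance is at most $(16\rho^2/25+o(1))\|v\|^2$. So Assumption 2 holds for large $\Lambda$, subject to (12) in setting III.

### F.3 Bounding progress

**Lemma 5.** *In each setting, for large $d$, the output of any algorithm has index at most $N/2$ with probability at least $1/4$.*

*Proof.* We couple the run with a simulation that uses the same seed, instance and coins. For convenience, draw cells $b_i$ for $i>N$ as well.

In the simulation, each machine has a *level*, initially $1$. A query at level $\ell$ is a *success* if $\xi=1$. In setting III, a product query is also a success if $\langle u_\ell,\pi(x)\rangle\in[b_\ell,b_\ell+w)$. A success raises that machine's level by one. After each round, all levels are set to one more than their maximum.

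The simulated reply computes $j$ from $u_1,\dots,u_\ell$ only, and omits $a_2$. If $j=\ell$ and the query is not a success, it omits $a_1$ as well. Consequently, an unsuccessful reply uses only $u_1,\dots,u_\ell$ and $b_1,\dots,b_{\ell-1}$. A successful reply may also use $u_{\ell+1}$ and $b_\ell$.

Treat the output as one last gradient query, and call a query *regular* if its true index is at most its level.

*The two runs agree if all simulated queries are regular and all coins $\xi'$ vanish.* Argue by induction over the queries. Regularity makes the two indices equal, so only the omission of $a_1$ needs checking. Its true coefficient is then zero, except for products in setting III. In that case, $\langle u_\ell,\pi(x)\rangle$ lies outside the cell, and it differs from $t_\ell(x)$ by at most $1/\Lambda<w/8$. Hence $\psi_\ell''(t_\ell)=0$ and $a_1=0$.

*Irregular queries are rare.* Fix a simulated query and $i\le N$, and condition on the seed, coins and cells. The vectors $u_1,\dots,u_{i-1}$ determine whether the level of this query is below $i$. If it is, they also determine the query.

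Given these vectors, $u_i$ is uniform on the unit sphere of a subspace of dimension greater than $d-N$. By Chebyshev's inequality, $i$ passes one of the two index tests with probability at most $(\Lambda^4+\Lambda^2)/(d-N)$. For large $d$, a union bound shows that all queries are regular with probability at least $7/8$. Also, all coins $\xi'$ vanish with probability at least $7/8$.

*Levels grow slowly.* In setting I, the final level is at most $1+R(K+1)\le N/2$.

In settings II and III, condition on the seed and all the $u_i$. Consider the moment at which a given machine reaches level $\ell$, possibly at the start of a round. Its own past and all previous rounds have involved only cells $b_i$ with $i<\ell$. The queries it would make in the rest of the round, if none succeeded, are therefore determined independently of $b_\ell$ and its future coins.

There are at most $K$ such queries. So the machine leaves level $\ell$ during this round with conditional probability at most $Kp+K/(4K)=1/2$. It therefore gains at least $k$ levels in a round with probability at most $2^{-k}$. The expected largest gain among the machines is at most
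$$\sum_{k\ge1}\min\{1,M2^{-k}\}\le\log_2M+2.$$
The expected final level is at most $1+R(\log_2M+3)\le N/4$. By Markov's inequality, the final level is at most $N/2$ with probability at least $1/2$.

The three events hold together with probability at least $1/2-1/8-1/8=1/4$. ∎

### F.4 Completing the proof

By Lemmas 4 and 5 and averaging, some fixed instance has expected error at least $NG\zeta/40$. Up to universal constants, the three settings give:

$$\text{I:}\quad\frac{HB^2}{K^2R^2},$$

$$\text{II:}\quad\min\left\{\frac{HB^2}{N_0^2},\ \frac{\sigma B}{\sqrt{KN_0}},\ \frac{\alpha\sigma B^2}{\sqrt KN_0^2},\ \frac{\rho B^2}{\sqrt KN_0^2}\right\},$$

$$\text{III:}\quad\min\left\{\frac{HB^2}{KN_0^2},\ \frac{\sigma B}{\sqrt{KN_0}}\right\}.$$

For the statistical term we use the standard two-point argument. Let $F_\pm(x)=\frac\lambda2\|x\mp Be_1\|^2$, with $\lambda=\min\{H,\sigma/(2B\sqrt{MKR})\}$. Add $\mathcal N(0,\sigma^2)$ noise to the first coordinate of each gradient. Answer product queries exactly; these answers are the same for both functions.

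The two transcripts have KL divergence at most $MKR(2\lambda B)^2/(2\sigma^2)\le1/2$, so their total variation distance is at most $1/2$. For one of the two functions, $\hat x_1$ fails to have the correct sign with probability at least $1/4$. The expected error is then at least
$$\lambda B^2/8\ge c\min\{HB^2,\sigma B/\sqrt{MKR}\}.$$

The largest of these lower bounds is at least their average, and $N_0\le CR\log(2M)$. Settings I and II and the statistical bound therefore prove the claim for $\mathcal E_0$.

If $\alpha B\ge CKR^{3/2}\log^{5/2}(2MKR)$, then (12) holds and setting III is available. For nonnegative numbers,
$$\min\{q_1,q_2,q_3,q_4+q_5\}\le\min\{q_1,q_2,q_3,q_4\}+\min\{q_2,q_5\}.$$
Applying this to the minimum in (2) proves the claim for $\mathcal E_1$. ∎
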